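# Barrier complexity of conical regularization: asymptotic optimality of the Gårding relaxations of the nonnegative orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conical regularization replaces the ordering cone of a constrained least-squares problem by a larger cone. For the nonnegative orthant of $\mathbb R^n$, we determine to leading order the trade-off between the accuracy of this replacement and the parameter of its self-concordant barriers. We prove that if a closed convex set contains the orthant and has a barrier with parameter $\nu$, then its coordinate permutations cover a Gårding cone of degree $\nu+O(\sqrt{\nu\log\nu})$, as $\nu\to\infty$. No symmetry or algebraic structure of the barrier is assumed, and the remainder does not depend on $n$. Consequently, the least parameter of a convex set lying between the orthant and a permutation-invariant closed convex cone $D\ne\mathbb R^n$ equals, up to a remainder of the same form, the maximum of $n-(\sum\sqrt{\mu_i})^2/\sum\mu_i$ over the dual cone of $D$. For the Henig dilation of $L^2_+(0,1)$ with the standard base, discretized on $n$ equal cells, the least parameter is $\alpha(\varepsilon)n+O(\sqrt{n\log n})$. Here $\alpha$ is an explicit positive algebraic function, and $1-\alpha(\varepsilon)$ has order $\varepsilon^{2/3}$.

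**Keywords** Conical regularization · Dilating cones · Self-concordant barriers · Gårding cones · Derivative relaxations

**Mathematics Subject Classification** 90C25 · 90C31 · 90C51

## 1 Introduction

Consider Hilbert spaces $U$, $H$, $Y$, bounded linear operators $S:U\to H$ and $G:U\to Y$, and a closed convex cone $C\subset Y$. Given $\kappa>0$, $u_d\in U$, $z_d\in H$ and $w\in Y$, the problem

$$\text{minimize } J(u)=\tfrac12\|Su-z_d\|_H^2+\tfrac\kappa2\|u-u_d\|_U^2,\quad\text{subject to } w-Gu\in C, \tag{$P$}$$

has a unique solution $u_0$ as soon as it is feasible, which we assume throughout. The model case is a pointwise state constraint, with $Y=L^2$ and $C=L^2_+$. This cone has no interior, and $(P)$ may have no Lagrange multiplier.

Conical regularization [2] replaces $C$ by a closed convex cone $K\supset C$ with nonempty interior:

$$\text{minimize } J(u),\quad\text{subject to } w-Gu\in K. \tag{$P_K$}$$

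We write $u_K$ for the solution and $\mathcal E(K)=J(u_0)-J(u_K)$ for the regularization error. Strong convexity gives $\frac\kappa2\|u_0-u_K\|_U^2\le\mathcal E(K)$. The usual choice of $K$ is the Henig dilating cone [4,5]

$$C_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y),\qquad \Theta=\{y\in C:\langle\beta,y\rangle=1\},\qquad 0<\varepsilon<1,$$

where $B_Y$ is the closed unit ball and $\beta$ is a unit vector that is strictly positive on $C\setminus\{0\}$. The error for this family was studied by López and Sama [3] and by Khan and Sama [1].

In this paper, we ask which cone should be used when the cost of solving $(P_K)$ is also taken into account. We measure the cost by the parameter $\nu$ of a self-concordant barrier for $K$. With such a barrier, a path-following method reduces its bound on the optimality gap by a factor $\delta$ in $O(\sqrt\nu\log(1/\delta))$ Newton steps [6].

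After discretization on $n$ cells, $L^2_+$ becomes $\mathbb R^n_+$, whose least parameter is $n$. In contrast, the Bishop–Phelps cones used in [1] are Lorentz cones, and have parameter $2$ in every dimension. Since dilation rounds the orthant by an amount independent of the mesh, one might hope that some cone is as accurate as $C_\varepsilon$ and much cheaper than $\mathbb R^n_+$.

Accuracy amounts to inclusion: for closed convex cones $K,D\supset C$, we have $\mathcal E(K)\le\mathcal E(D)$ for all data if and only if $K\subset D$. For necessity, take $U=Y$, $S=0$, $G=-I$, $w=0$ and $u_d\in K\setminus D$. We are therefore led to the quantity

$$\vartheta(D)=\inf\{\nu:\ \text{some closed convex }K\text{ with }\mathbb R^n_+\subset K\subset D\text{ has a barrier with parameter }\nu\}. \tag{1}$$

The infimum runs over both the set and the barrier.

We show that a single family of cones solves (1), to leading order, for all permutation-invariant $D$. These are the Gårding cones $\Gamma_k$, also known as the derivative relaxations of the orthant [9,11]. The cone $\Gamma_k$ has the barrier $-\log e_k$ with parameter $k$, where $e_k$ is the $k$th elementary symmetric polynomial. In Theorem 3.2, we prove that every closed convex set $K\supset\mathbb R^n_+$ with a barrier of parameter $\nu$ satisfies

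$$\Gamma_{k(\nu)}\subset\bigcup_\sigma\sigma K,\qquad k(\nu)=\nu+O\big(\sqrt{(\nu+2)\log(\nu+2)}\big), \tag{2}$$

where $\sigma$ runs over the coordinate permutations. For every permutation-invariant closed convex cone $D$ with $\mathbb R^n_+\subset D\ne\mathbb R^n$, the same theorem gives

$$\eta(D)\le\vartheta(D)\le k(\eta(D)),\qquad \eta(D)=\max_{\mu\in D^*\setminus\{0\}}\Big(n-\frac{(\sum_i\sqrt{\mu_i})^2}{\sum_i\mu_i}\Big). \tag{3}$$

Corollary 3.3 translates these statements to individual problems $(P)$. In Theorem 3.4, we evaluate (3) for the Henig cones with the standard base on a uniform mesh. The least parameter is asymptotic to $\alpha(\varepsilon)n$, where

$$\alpha(\varepsilon)=1-9\cdot2^{-4/3}\varepsilon^{2/3}+O(\varepsilon^{4/3})$$

and $\alpha(\varepsilon)>0$ for every $\varepsilon<1$. Thus dilation saves an explicit fraction of the barrier parameter, but does not change its linear growth.

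Lower bounds on the barrier parameter of a given cone are due to Nesterov and Nemirovskii [6], Nesterov [7, Theorem 5.4.1] and Hildebrand [8]. For a set lying between the orthant and a Henig cone with fixed $\varepsilon$, Nesterov's bound, applied at the constant vector along the coordinate directions, gives only the order $\sqrt n$.

The closest predecessor of (2) is a theorem of Blekherman, Kummer, Sanyal, Shu and Sun [12, Theorem 2.11]. They prove $\Gamma_k\subset\bigcup_\sigma\sigma K$ when $K$ is the hyperbolicity cone of a homogeneous multiaffine stable polynomial of degree $k$. Inclusion (2) extends this, with a lower-order loss in the degree, to arbitrary convex sets and barriers, where no real-rooted polynomials are available.

The function $R$ used below is a form of the soft spectral edge in the barrier method of Batson, Spielman and Srivastava [13] and in the root bounds of Marcus, Spielman and Srivastava [14]. General self-concordant barriers have recently been used for the different problem of sparsifying sums in a cone [15,16].

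### Notation and preliminaries

For $x,y\in\mathbb R^n$, we write $x\cdot y=\sum_ix_iy_i$ and $|x|=\sqrt{x\cdot x}$. The indicator vector of $T\subset\{1,\dots,n\}$ is $\mathbf 1_T$, the $i$th unit vector is $\mathbf 1_i$, and $\mathbf 1=(1,\dots,1)$. The positive dual of a cone $D$ is $D^*$. A vector $\mu$ belongs to $C_\varepsilon^*$ exactly when $\langle\mu,\theta\rangle\ge\varepsilon\|\mu\|$ for all $\theta\in\Theta$. Hence

$$C_\varepsilon^*=\{\mu:\ \mu-\varepsilon\|\mu\|\beta\in C^*\}. \tag{4}$$

Let $K$ be a closed convex set with nonempty interior in a Hilbert space, and let $\nu\ge0$. A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $+\infty$ at each boundary point and satisfies

$$|D^3F(x)[v,v,v]|\le2\,(D^2F(x)[v,v])^{3/2},\qquad (DF(x)v)^2\le\nu\,D^2F(x)[v,v].$$

We require neither homogeneity nor a nondegenerate Hessian. Composition with a continuous affine map whose range meets $\operatorname{int}K$ gives a $\nu$-barrier for the preimage of $K$. We use two standard inequalities, see [6, Section 2.3] or [7, Chapter 5]. For $x\in\operatorname{int}K$, $z\in K$ and every recession direction $v$ of $K$,

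$$DF(x)(z-x)\le\nu,\qquad (D^2F(x)[v,v])^{1/2}\le-DF(x)v. \tag{5}$$

Let $e_j=e_j(y)$ be the elementary symmetric polynomials of $y\in\mathbb R^n$, with $e_0=1$ and $e_{-1}=0$. Let $e_j^i$ be those of $y$ with its $i$th entry deleted. Then

$$e_j=e_j^i+y_ie^i_{j-1},\qquad \sum_iy_ie^i_{j-1}=je_j. \tag{6}$$

Newton's inequalities imply, for every real vector and every $j\ge0$,

$$(j+1)e_{j+1}e_{j-1}\le je_j^2. \tag{7}$$

For $1\le k\le n$, put $\Gamma_k^\circ=\{y:e_1(y)>0,\dots,e_k(y)>0\}$ and $\Gamma_k=\operatorname{cl}\Gamma_k^\circ$. These are convex cones that decrease with $k$, with $\Gamma_n=\mathbb R^n_+$, and $-\log e_k$ is a $k$-barrier for $\Gamma_k$ [9–11]. On $\Gamma_k^\circ$, we have $e_j^i>0$ for all $i$ and $0\le j\le k-1$ [17]. For $k>n$, we set $\Gamma_k=\mathbb R^n_+$, which again has a $k$-barrier.

For $\nu\ge0$, we define $k(\nu)$ as the least integer $k\ge2$ such that

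$$\sqrt{k-1}>\sqrt{\nu+1}+\sqrt{\log(2k^2)}. \tag{8}$$

This function is nondecreasing and has the growth stated in (2), with an absolute constant.

Finally, for $y\in\mathbb R^n$ and $\mu\in\mathbb R^n_+\setminus\{0\}$, we set

$$R(y)=\sup\Big\{\sum_i\frac{\lambda y_i}{1+\lambda y_i}:\ \lambda>0,\ 1+\lambda y_i>0\text{ for all }i\Big\},\qquad \eta(\mu)=n-\frac{(\sum_i\sqrt{\mu_i})^2}{\sum_i\mu_i}.$$

We call the values of $\lambda$ in this supremum *admissible*. Note that $R(y)\ge0$ and $R(ty)=R(y)$ for $t>0$. The number $1-\eta(\mu)/n$ is the squared Hellinger affinity between the normalized vector $\mu$ and the uniform distribution.

## 2 Auxiliary results

In this section, we isolate the property of barriers that drives the main theorem. We then relate $R$ to $\eta$ and to the Gårding cones.

**Lemma 2.1** *Let $K\supset\mathbb R^n_+$ be a closed convex set with a $\nu$-barrier $F$. Put $\Psi=\exp(-F)$ on $\operatorname{int}K$ and $\Psi=0$ elsewhere. If $x\in\operatorname{int}K$ and $g=-\nabla F(x)$, then*

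$$g\cdot x\le\nu \tag{9}$$

*and*

$$\Psi(x+t\mathbf 1_i)\ge\Psi(x)(1+tg_i)\quad\text{for all }t\in\mathbb R\text{ and all }i. \tag{10}$$

*Proof* The first inequality in (5), with $z=0$, is (9).

Since $K$ is closed, convex and contains $\mathbb R^n_+$, each $\mathbf 1_i$ is a recession direction. Thus $f(t)=F(x+t\mathbf 1_i)$ is defined on an interval $(t_0,\infty)$ with $-\infty\le t_0<0$. By the second inequality in (5),

$$(\exp(-f))''=\exp(-f)\,(f'^2-f'')\ge0$$

on this interval. If $t_0$ is finite, then $\exp(-f)$ tends to $0$ at $t_0$, so its extension by zero is still convex. Hence $t\mapsto\Psi(x+t\mathbf 1_i)$ is convex on $\mathbb R$, and (10) is its tangent inequality at $t=0$. □

**Lemma 2.2** *Let $\mu\in\mathbb R^n_+\setminus\{0\}$.*

(a) *If $R(y)>\eta(\mu)$, then $\mu\cdot y>0$.*

(b) *If all entries of $\mu$ are positive, there is a vector $y$ with $\mu\cdot y=0$ and $R(y)\ge\eta(\mu)$.*

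*Proof* (a) For some admissible $\lambda$, we have $\sum_i(1+\lambda y_i)^{-1}<(\sum_i\sqrt{\mu_i})^2/\sum_i\mu_i$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_i\sqrt{\mu_i}\Big)^2\le\sum_i\mu_i(1+\lambda y_i)\ \sum_i\frac1{1+\lambda y_i}.$$

Therefore $\sum_i\mu_i(1+\lambda y_i)>\sum_i\mu_i$.

(b) Take $y_i=t/\sqrt{\mu_i}-1$ with $t=\sum_i\mu_i/\sum_i\sqrt{\mu_i}$. Then $\mu\cdot y=0$, the value $\lambda=1$ is admissible, and $\sum_iy_i/(1+y_i)=\eta(\mu)$. □

The next estimate is what makes the remainder in (2) independent of $n$.

**Lemma 2.3** *Let $y\in\Gamma_k^\circ$ and $0\le j\le k-1$. The vector $\pi^j$ with entries $\pi^j_i=y_ie^i_{j-1}/e_j$ satisfies $\sum_i\pi^j_i=j$ and $|\pi^j|\le j$.*

*Proof* The sum is given by (6), and $\pi^0=0$. Let $j\ge1$. By (6),

$$y_i\big[(e^i_{j-1})^2-e^i_je^i_{j-2}\big]=e^i_{j-1}e_j-e^i_je_{j-1}.$$

We multiply by $y_i$ and sum over $i$. Since $e_{j-1}$ and $e_{j+1}$ are positive, we get

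$$\sum_iy_i^2\big[(e^i_{j-1})^2-e^i_je^i_{j-2}\big]=je_j^2-(j+1)e_{j+1}e_{j-1}\le je_j^2.$$

By (7), applied to $y$ without its $i$th entry, the bracket is at least $(e^i_{j-1})^2/j$. Hence $|\pi^j|^2\le j^2$. □

**Proposition 2.4** *If $2\le k\le n$ and $y\in\Gamma_k^\circ$, then*

$$\sqrt{k-1}\le\sqrt{R(y)+1}+\sqrt{\log(2k^2)}. \tag{11}$$

*Consequently, for every $\nu\ge0$,*

$$\Gamma_{k(\nu)}\subset\mathbb R^n_+\cup\operatorname{cl}\{y:R(y)>\nu\}. \tag{12}$$

*Proof* Put $N=k-1$ and $\tau=1/(2k^2)$. For $\lambda>0$, define a probability distribution on $\{0,\dots,N\}$ by

$$q_j=\frac{e_j\lambda^j}{T},\qquad T=\sum_{j=0}^Ne_j\lambda^j.$$

The weight $q_N$ tends to $0$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$. We fix $\lambda$ so that $q_N=\tau$, and let $m=\sum_jjq_j\in(0,N)$ be the mean.

We first show that $m\le R(y)+1$. By Lemma 2.3, the vector $b=\sum_jq_j\pi^j$ satisfies $\sum_ib_i=m$ and $|b|\le N$. Its entries are

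$$b_i=\lambda y_i\frac{T_i}T,\qquad T_i=\sum_{j=0}^{N-1}e^i_j\lambda^j>0.$$

By (6), we have $(1+\lambda y_i)T_i=T-e^i_N\lambda^N$ and $e_N^i=e_N(1-\pi_i^N)$. Therefore

$$(1+\lambda y_i)\frac{T_i}T=1-\tau+\tau\pi^N_i\ge1-\tau k\ge\frac34.$$

So $\lambda$ is admissible, and $p_i=\lambda y_i/(1+\lambda y_i)$ satisfies $b_i=p_i(1-\tau+\tau\pi_i^N)$. In particular, $|p|\le\frac43N$. Summing over $i$ gives

$$m=(1-\tau)\sum_ip_i+\tau\,p\cdot\pi^N\le R(y)+\tfrac43\tau N^2\le R(y)+1.$$

Next, we show that $m$ is close to $N$. We use the known Poisson tail bound for ultra log-concave distributions (see [18]), whose short proof we include. Put $q_{N+1}=0$ and $r_j=(j+1)q_{j+1}/q_j$ for $0\le j\le N$. The sequence $(r_j)$ is nonincreasing by (7), and $\sum_jq_jr_j=m$. Let $\varphi(t)=\sum_jq_jt^j$. For $t\ge1$, Chebyshev's sum inequality gives

$$\varphi'(t)=\sum_jq_jr_jt^j\le m\,\varphi(t).$$

Thus $\tau t^N\le\varphi(t)\le\exp(m(t-1))$. Taking $t=\sqrt{N/m}$ and using $\log t\ge1-1/t$, we obtain

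$$\log(1/\tau)\ge N(1-1/t)-m(t-1)=(\sqrt N-\sqrt m)^2.$$

Together with $m\le R(y)+1$, this proves (11).

If $k(\nu)\le n$, then (8) and (11) give $R>\nu$ on $\Gamma^\circ_{k(\nu)}$. Otherwise $\Gamma_{k(\nu)}=\mathbb R^n_+$. This proves (12). □

## 3 Optimization over the regularizing cones

We begin with the central step. It shows that a set with a small barrier parameter must contain a rearrangement of every vector for which $R$ is large.

**Theorem 3.1** *Let $K\supset\mathbb R^n_+$ be a closed convex set with a $\nu$-barrier. If $R(y)>\nu$, then $\sigma y\in\operatorname{int}K$ for some permutation $\sigma$.*

*Proof* Fix an admissible $\lambda$ such that

$$\sum_j\frac{\lambda y_j}{1+\lambda y_j}>\nu. \tag{13}$$

Let $I_+$ and $I_-$ be the sets of indices of the positive and the negative entries of $y$. By (13), $\#I_+>\nu$.

A *placement* consists of a set $A\subset I_+\cup I_-$ and an injection $\phi:A\to\{1,\dots,n\}$. Its vector is $x=\sum_{j\in A}y_j\mathbf 1_{\phi(j)}$, and its *score* is

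$$\frac{\Psi(x)}{\prod_{j\in A}(1+\lambda y_j)},$$

with $\Psi$ as in Lemma 2.1. The score is positive exactly when $x\in\operatorname{int}K$. We shall use the inclusion $\operatorname{int}K+\mathbb R^n_+\subset\operatorname{int}K$.

*Step 1: some placement has a positive score.* Let $a=\min_{j\in I_+}y_j$. Since $a\mathbf 1\in\operatorname{int}K$, there is a set $T$, minimal for inclusion, with $a\mathbf 1_T\in\operatorname{int}K$. We apply Lemma 2.1 at this point. For $i\in T$, minimality and (10) with $t=-a$ give $ag_i\ge1$. Hence $\#T\le\nu<\#I_+$ by (9). We can therefore fill the positions in $T$ with positive entries of $y$. The resulting vector dominates $a\mathbf 1_T$, so it lies in $\operatorname{int}K$.

Among the placements with maximal score, we now choose one with $\#A$ as large as possible. Let $x\in\operatorname{int}K$ be its vector, and let $g=-\nabla F(x)$.

*Step 2: some positive entry is not placed.* Let $i\in\phi(A)$. Removing the entry at position $i$ does not increase the score. With (10), this gives

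$$1-x_ig_i\le\frac{\Psi(x-x_i\mathbf 1_i)}{\Psi(x)}\le\frac1{1+\lambda x_i},$$

that is, $x_ig_i\ge\lambda x_i/(1+\lambda x_i)$. Summing and using (9), we get

$$\sum_{j\in A}\frac{\lambda y_j}{1+\lambda y_j}\le\nu.$$

If $A$ contained $I_+$, the left side would be at least the sum in (13), which is impossible. Thus $I_+\setminus A\ne\emptyset$. In particular, some position $i$ lies outside $\phi(A)$.

*Step 3: all negative entries are placed.* Fix such a position $i$, and let $l\in(I_+\cup I_-)\setminus A$. By the choice of $A$, placing $y_l$ at position $i$ strictly decreases the score. Hence

$$1+y_lg_i\le\frac{\Psi(x+y_l\mathbf 1_i)}{\Psi(x)}<1+\lambda y_l,$$

that is, $y_l(g_i-\lambda)<0$. The second factor does not depend on $l$, so all nonzero entries that are not placed have the same sign. By Step 2, they are positive.

Finally, we put the remaining entries of $y$, which are all nonnegative, in the free positions. This yields a rearrangement of $y$ that dominates $x$, and hence lies in $\operatorname{int}K$. □

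We can now prove the main result.

**Theorem 3.2** *Let $k(\cdot)$ be defined by* (8).

(a) *If $K\supset\mathbb R^n_+$ is a closed convex set with a $\nu$-barrier, then $\Gamma_{k(\nu)}\subset\bigcup_\sigma\sigma K$. If $K$ is also permutation invariant, then $\Gamma_{k(\nu)}\subset K$.*

(b) *Let $D$ be a permutation-invariant closed convex cone with $\mathbb R^n_+\subset D\ne\mathbb R^n$, and let $\eta(D)=\max\{\eta(\mu):\mu\in D^*\setminus\{0\}\}$. Then $\Gamma_{k(\eta(D))}\subset D$ and*

$$\eta(D)\le\vartheta(D)\le k(\eta(D)).$$

*Proof* (a) The set $\bigcup_\sigma\sigma K$ is closed and contains $\mathbb R^n_+$. By Theorem 3.1, it also contains $\{R>\nu\}$. The claim follows from (12).

(b) We have $\{0\}\ne D^*\subset\mathbb R^n_+$. The maximum exists because $\eta$ is continuous and invariant under scaling. By Lemma 2.2(a) and the bipolar theorem, $\{R>\eta(D)\}\subset D$. Hence $\Gamma_{k(\eta(D))}\subset D$ by (12), and the upper bound follows.

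For the lower bound, let $\mathbb R^n_+\subset K\subset D$, where $K$ has a $\nu$-barrier. Suppose that $\eta(\mu)>\nu$ for some $\mu\in D^*\setminus\{0\}$. Averaging the permutations of $\mu$ shows that $\mathbf 1\in D^*$. After adding a small multiple of $\mathbf 1$, we may therefore assume that all entries of $\mu$ are positive. Lemma 2.2(b) gives a vector $y$ with $\mu\cdot y=0$ and $R(y)>\nu$. By Theorem 3.1, $\sigma y\in\operatorname{int}D$ for some $\sigma$. The nonzero element $\sigma\mu$ of $D^*$ then vanishes at an interior point of $D$, which is impossible. □

The leading term of $k(\nu)$ in (a) cannot be lowered. Indeed, for an integer $2\le\nu\le n$, the cone $K=\Gamma_\nu$ is permutation invariant, has a $\nu$-barrier, and does not contain $\Gamma_{\nu-1}$.

We now return to problem $(P)$. Replacing $K$ by $\sigma K$ in $(P_K)$ amounts to renumbering the constraints. Part (a) below says that, for each instance, $\Gamma_{k(\nu)}$ is at least as accurate as any cone with parameter $\nu$ under its least favorable numbering. Parts (b) and (c) identify $\eta$ as the threshold for exact regularization.

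**Corollary 3.3** *Let $Y=\mathbb R^n$ and $C=\mathbb R^n_+$, and let $K\supset C$ be a closed convex cone with a $\nu$-barrier.*

(a) *For every problem $(P)$, we have $\mathcal E(\Gamma_{k(\nu)})\le\max_\sigma\mathcal E(\sigma K)$.*

(b) *If $\mu_0\ne0$ is a Lagrange multiplier of $(P)$, then $u_{\Gamma_k}=u_0$ for all $k\ge k(\eta(\mu_0))$.*

(c) *If, in the situation of* (b), *$G$ is surjective and $u_{\sigma K}=u_0$ for all $\sigma$, then $\nu\ge\eta(\mu_0)$.*

*Proof* (a) By Theorem 3.2(a), $u_{\Gamma_{k(\nu)}}$ is feasible for some problem $(P_{\sigma K})$.

(b) The multiplier satisfies $\mu_0\in\mathbb R^n_+$, $\mu_0\cdot(w-Gu_0)=0$, and $DJ(u_0)v=-\mu_0\cdot Gv$ for all $v\in U$. Therefore

$$DJ(u_0)(u-u_0)=\mu_0\cdot(w-Gu)\quad\text{for all }u\in U. \tag{14}$$

By Lemma 2.2(a) and (12), $\mu_0\in\Gamma_k^*$. So (14) is nonnegative on the feasible set of $(P_{\Gamma_k})$, and $u_0$ solves this problem.

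(c) The optimality of $u_0$ for $(P_{\sigma K})$, identity (14) and the surjectivity of $G$ give $\mu_0\cdot y\ge0$ for all $y\in\sigma K$. Hence $K$ is contained in $D=\{y:\sigma\mu_0\cdot y\ge0\text{ for all }\sigma\}$. Since $\mu_0\in D^*$, Theorem 3.2(b) gives $\nu\ge\eta(\mu_0)$. □

We turn to the Henig cones. Let $Y=L^2(0,1)$, $C=L^2_+(0,1)$ and $\beta=1$, as in [1, Example 4.2]. We identify $\mathbb R^n$ with the step functions on $n$ equal cells, so that $\|y\|=|y|/\sqrt n$. We denote by $C_{\varepsilon,n}$ the Henig dilation of $\mathbb R^n_+$ for this norm and $\beta=\mathbf 1$. By (4),

$$C_\varepsilon^*=\{\mu:\mu\ge\varepsilon\|\mu\|\text{ a.e.}\},\qquad C_{\varepsilon,n}^*=\{\mu\in\mathbb R^n:\min_i\mu_i\ge\varepsilon\|\mu\|\}.$$

**Theorem 3.4** *For $0<\varepsilon<1$, define $\rho>1$ and $\alpha(\varepsilon)$ by*

$$\varepsilon^2=\frac{2\rho^2+\rho+1}{\rho^4(\rho-1)},\qquad \alpha(\varepsilon)=1-\frac{(3\rho^2+2\rho+1)^2}{(\rho+1)^3(2\rho^2+\rho+1)}. \tag{15}$$

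*Then $0<\alpha(\varepsilon)<1$. For every $n$, we have $\Gamma_{k(\alpha(\varepsilon)n)}\subset C_{\varepsilon,n}$ and*

$$\alpha(\varepsilon)n-2\sqrt n-1\le\vartheta(C_{\varepsilon,n})\le k(\alpha(\varepsilon)n). \tag{16}$$

*In particular, $\vartheta(C_{\varepsilon,n})=\alpha(\varepsilon)n+O(\sqrt{n\log n})$ for $n\ge2$, uniformly in $\varepsilon$. Moreover, $\alpha(\varepsilon)=1-9\cdot2^{-4/3}\varepsilon^{2/3}+O(\varepsilon^{4/3})$ as $\varepsilon\to0$.*

*Proof* The first fraction in (15) decreases strictly from $+\infty$ to $0$ on $(1,\infty)$, so $\rho$ is well defined. Write $\alpha=\alpha(\varepsilon)$. We first prove that

$$\min_{\mu\in C_\varepsilon^*\setminus\{0\}}\frac{(\int\sqrt\mu)^2}{\int\mu}=1-\alpha. \tag{17}$$

We normalize $\|\mu\|=1/\varepsilon$ and put $r=\sqrt\mu$. The constraints become $r\ge1$ and $\int r^4=\varepsilon^{-2}$. Let $m_1=\int r$, $m_2=\int r^2$, and

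$$A=3\rho^2+2\rho+1,\qquad B=\rho(\rho+1)^2,\qquad Q=2\rho^2+\rho+1.$$

Since $\varepsilon^{-2}=\rho^4(\rho-1)/Q$, we have

$$W:=\rho^2(2\rho+1)-\varepsilon^{-2}=\frac{\rho^2(\rho+1)A}{Q}>0.$$

For $r\ge1$,

$$0\le(r-1)(r-\rho)^2(r+2\rho+1)=r^4-Ar^2+2Br-\rho^2(2\rho+1).$$

Integrating, we obtain

$$Am_2\le2Bm_1-W\le\frac{B^2m_1^2}{W}. \tag{18}$$

Therefore $m_1^2/m_2\ge AW/B^2=1-\alpha$.

For equality, note that $1<\varepsilon^{-2}<\rho^4$. Hence $\theta=(\varepsilon^{-2}-1)/(\rho^4-1)$ lies in $(0,1)$. Let $r=\rho$ on $(0,\theta)$ and $r=1$ elsewhere. This function satisfies the constraints and gives equality in the first inequality of (18). From $\varepsilon^{-2}-1=(\rho^2+1)(\rho^3-\rho^2-\rho-1)/Q$, we get

$$m_1=1+\theta(\rho-1)=1+\frac{\rho^3-\rho^2-\rho-1}{(\rho+1)Q}=\frac{\rho A}{(\rho+1)Q}=\frac WB.$$

So the second inequality of (18) is also an equality, and (17) follows. Since this $r$ is positive and not constant, $0<\alpha<1$.

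Applying (17) to step functions gives $\eta(C_{\varepsilon,n})\le\alpha n$. Conversely, let $\mu$ be the nonincreasing minimizer just constructed, and let $\mu_1,\dots,\mu_n$ be its cell averages. Averaging preserves lower bounds and does not increase the norm, so $(\mu_i)\in C^*_{\varepsilon,n}$. By monotonicity, $\mu_{i+1}\le\mu$ on the $i$th cell. Hence

$$\sum_{i\ge2}\sqrt{\mu_i}\le n\int\sqrt\mu,\qquad \mu_1\le\sum_i\mu_i=n\int\mu.$$

It follows that

$$\sqrt{n-\eta(C_{\varepsilon,n})}\le\frac{\sum_i\sqrt{\mu_i}}{\sqrt{\sum_i\mu_i}}\le1+\sqrt{n(1-\alpha)},$$

and so $\eta(C_{\varepsilon,n})\ge\alpha n-2\sqrt n-1$. Theorem 3.2(b) now gives the inclusion and (16).

Finally, as $\varepsilon\to0$, formulas (15) give $\rho=(2/\varepsilon^2)^{1/3}+O(1)$ and $1-\alpha=9/(2\rho)+O(\rho^{-2})$. This proves the expansion. □

**Remark 3.5** In [1,2], a dilating cone must contain $C\setminus\{0\}$ in its interior. Estimate (16) remains valid if the infimum in (1) is restricted to such cones.

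Indeed, let $k=k(\alpha(\varepsilon)n)$. Since $\alpha$ is continuous and (8) is strict, $\Gamma_k\subset C_{\varepsilon',n}$ for some $\varepsilon'<\varepsilon$. Hence $\Gamma_k\setminus\{0\}\subset\operatorname{int}C_{\varepsilon,n}$. By compactness, the cone

$$\{y:\ y+\delta(\mathbf 1\cdot y)\mathbf 1\in\Gamma_k\}$$

lies in $C_{\varepsilon,n}$ for small $\delta>0$. It has a $k$-barrier and contains $\mathbb R^n_+\setminus\{0\}$ in its interior.

The growth in (16) has a qualitative counterpart before discretization. It holds for every base, and also for relaxations that are made directly in the control space.

**Corollary 3.6** *Let $\Omega\subset\mathbb R^d$ be a nonempty open set, $Y=L^2(\Omega)$ and $C=L^2_+(\Omega)$. Let $C_\varepsilon$, with $0<\varepsilon<1$, be defined by any unit vector $\beta$ that is positive a.e. Assume that $G(U)\cap C$ is dense in $C$. Then no closed convex set $Z$ with*

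$$\{u:w-Gu\in C\}\subset Z\subset\{u:w-Gu\in C_\varepsilon\}$$

*has a $\nu$-barrier for any finite $\nu$.*

*Proof* Suppose that $Z$ has a $\nu$-barrier. Fix $\bar u\in\operatorname{int}Z$ and $n\ge1$. Partition $\Omega$ into measurable sets $\Omega_1,\dots,\Omega_n$ with $\int_{\Omega_i}\beta^2=1/n$. Let $\beta_i$ equal $\beta$ on $\Omega_i$ and $0$ elsewhere. The map $\iota(x)=\sum_ix_i\beta_i$ is an isometry from $(\mathbb R^n,\|\cdot\|)$ into $Y$. By (4), it sends $C^*_{\varepsilon,n}$ into $C_\varepsilon^*$. Therefore $\iota(x)\in C_\varepsilon$ implies $x\in C_{\varepsilon,n}$.

Let $R(y)>\nu$. Take $f_1,\dots,f_n\in G(U)\cap C$, and choose $v_i$ with $Gv_i=-f_i$. Each $v_i$ is a recession direction of the feasible set of $(P)$, and hence of $Z$. Thus

$$K=\Big\{x\in\mathbb R^n:\ \bar u+\sum_ix_iv_i\in Z\Big\}$$

contains $\mathbb R^n_+$ and has a $\nu$-barrier. Applying Theorem 3.1 to $ty$, we find a permutation $\sigma$ such that $t\sigma y\in K$ for arbitrarily large $t$. For these $t$,

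$$w-G\bar u+t\sum_i(\sigma y)_if_i\in C_\varepsilon.$$

Dividing by $t$ and passing to the limit gives $\sum_i(\sigma y)_if_i\in C_\varepsilon$.

Now let $f_i\to\beta_i$, along a subsequence on which $\sigma$ is constant. We obtain $\iota(\sigma y)\in C_\varepsilon$, so $y\in C_{\varepsilon,n}$. By (12), $\Gamma_{k(\nu)}\subset C_{\varepsilon,n}$. Hence $\vartheta(C_{\varepsilon,n})\le k(\nu)$ for all $n$, which contradicts (16). □

The density assumption holds for $G=-I$. It also holds for distributed control of the Poisson equation on a bounded domain, where $G(U)$ contains $C_c^\infty(\Omega)$.

## 4 Examples

We illustrate the results for four families of cones.

**Example 4.1** For the $L^2$ Henig cones, formula (15) gives the following rounded values.

| $\varepsilon$ | $0.5$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|---|
| $\alpha(\varepsilon)$ | 0.116 | 0.482 | 0.849 | 0.965 | 0.992 |

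On fine meshes, a cone that is as accurate as the Henig cone with $\varepsilon=10^{-2}$ can thus save about 15% of the parameter of the orthant. A Gårding cone attains this saving asymptotically, and no cone can exceed it.

**Example 4.2** Suppose that the dilation uses the unit ball of the discrete $L^1$ norm. The dual cone is then $\{\mu\in\mathbb R^n_+:\min_i\mu_i\ge\varepsilon\max_i\mu_i\}$. For a function $r$ with values in $[\sqrt\varepsilon,1]$, the inequality $(r-\sqrt\varepsilon)(1-r)\ge0$ gives

$$m_2\le(1+\sqrt\varepsilon)m_1-\sqrt\varepsilon\le\frac{(1+\sqrt\varepsilon)^2}{4\sqrt\varepsilon}\,m_1^2.$$

Equality holds when $r$ takes only the two extreme values and $m_1=2\sqrt\varepsilon/(1+\sqrt\varepsilon)$. The averaging argument of Theorem 3.4 applies without change. Hence (16) holds with $\alpha(\varepsilon)$ replaced by

$$\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Big)^2.$$

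**Example 4.3** For $1\le s\le n$, let $D$ consist of the vectors whose $s$ smallest entries have a nonnegative sum. This is the relaxation of a pointwise constraint by conditional value at risk.

The cone $D^*$ is generated by the vectors $\mathbf 1_T$ with $\#T=s$. Each $\mu\in D^*$ satisfies $s\max_i\mu_i\le\sum_i\mu_i$. Therefore $(\sum_i\sqrt{\mu_i})^2\ge s\sum_i\mu_i$, with equality at the generators, and so $\eta(D)=n-s$.

On the other hand, deleting any $n-s$ entries of a vector in $\Gamma^\circ_{n-s+1}$ leaves a vector with a positive sum. Thus $\Gamma_{n-s+1}\subset D$, and

$$n-s\le\vartheta(D)\le n-s+1.$$

Here the lower bound in Theorem 3.2(b) is exact to within one.

**Example 4.4** Let $C$ be the cone of positive semidefinite symmetric $n\times n$ matrices. For $D$ as in Theorem 3.2(b), let $\widehat D$ be the set of symmetric matrices whose eigenvalue vector lies in $D$.

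If a closed convex set between $C$ and $\widehat D$ has a $\nu$-barrier, then restriction to diagonal matrices gives $\nu\ge\eta(D)$. Conversely, for $k\le n$, the set $\widehat\Gamma_k$ is the hyperbolicity cone of a derivative of the determinant of degree $k$, and so it has a $k$-barrier [10,11]. Hence (3) also holds for these regularizations of semidefinite constraints.

## 5 Conclusions

We have treated the regularizing cone and its barrier as the unknowns of an optimization problem. For the nonnegative orthant, the Gårding cones solve this problem to leading order, simultaneously for all accuracy requirements given by permutation-invariant cones. The optimal value is determined by the Hellinger affinity of the admissible multipliers. For the Henig cones with the standard base on a uniform mesh, it is asymptotically an explicit positive fraction of the number of cells.

These results concern barrier parameters, and are not lower bounds on the running time of every algorithm. They also leave room for methods that use the compactness of a particular operator $G$ together with a bound on the controls, for instance the integral constraint regularization of [19].

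Two questions remain open. The first is whether $k(\nu)$ can be replaced by $\lceil\nu\rceil$ in Theorem 3.2(a) for $\nu\ge1$, as it can for the polynomial barriers of [12]. The second is to find the analogue of (3) on nonuniform meshes, where permutation invariance is lost.
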